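# LOCALLY MINIMAX BAYESIAN MIXTURES OF TRIANGULAR DISTRIBUTIONS FOR DENSITIES WITH ARBITRARY ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a prior on mixtures of triangular distributions whose posterior attains the local minimax rate at every Hölder density on $[0,1]$, in the $L_1$ and Hellinger distances simultaneously. The prior depends neither on the sample size nor on the regularity $\beta>0$. The density may vanish anywhere, and no logarithmic factor is lost. In particular, the $L_1$ rate is $n^{-\beta/(2\beta+1)}$ over the whole Hölder class. We also show that the usual Dirichlet weights miss this rate by a power of $n$. An application to goodness-of-fit testing is given.

*Key words and phrases.* Bayesian nonparametrics, adaptation, local minimax rate, vanishing density.

## 1. Introduction

Mixtures of triangular distributions were proposed as nonparametric priors by Perron and Mengersen (2001), and their rates of convergence were studied by McVinish, Rousseau and Mengersen (2005). For $k\ge1$, let $\Delta_i$ be the triangular density with mode $i/k$ and support $[(i-1)/k,(i+1)/k]\cap[0,1]$. A *Type I mixture* is a density

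$$p(y)=\sum_{i=0}^k w_i\Delta_i(y),\qquad w_i\ge0,\quad \sum_{i=0}^k w_i=1 .$$

Equivalently, it is a continuous density which is linear between consecutive multiples of $1/k$.

Theorem 2.6 of McVinish *et al.* (2005) concerns Dirichlet weights and a prior on $k$ with geometric tails. If the true density $p_0$ is $\beta$-Hölder, $\beta\le2$, and $p_0(y)\ge ay(1-y)$, then the posterior converges at rate $n^{-\beta/(2\beta+1)}\log n$ in the $L_1$ and Hellinger distances. For $\beta>2$ the exponent stays at $2/5$. They remark that, without the lower bound on $p_0$, their proof gives only the exponent $\beta/(2\beta+2)$.

For other priors, the logarithm and the restriction on $\beta$ have since been removed. The beta mixtures of Rousseau (2010) adapt to every $\beta$ up to a logarithm, with zeros allowed at the endpoints. The block prior of Gao and Zhou (2016) adapts without a logarithm when $\log p_0$ is smooth. The tree priors of Castillo and Mismer (2021) and Castillo and Randrianarisoa (2022) adapt in the supremum norm when $\beta\le1$ and $p_0$ is bounded below. Norets and Stenborg Petterson (2026) allow zeros at a logarithmic cost, but they measure the smoothness of the square root of the density.

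Removing the lower bound on a Hölder density meets a different obstacle. The Hellinger minimax rate is then $n^{-\beta/(2\beta+2)}$, whereas the $L_1$ rate remains $n^{-\beta/(2\beta+1)}$ (Birgé (1986)). The prior mass and testing theorem of Ghosal, Ghosh and van der Vaart (2000) bounds the Hellinger distance, and no such bound on the whole class can imply the correct $L_1$ rate. To our knowledge, no adaptive posterior has been shown to attain that rate on the whole class, even up to logarithms.

We give one prior on Type I mixtures which attains it, and which is moreover optimal around each individual density. Let $L$ be the Hölder constant, and put

$$\epsilon_n=L^{1/(2\beta+1)}n^{-\beta/(2\beta+1)},\qquad \tau=L^{1/(\beta+1)}n^{-\beta/(\beta+1)},$$

$$R_n(p_0)=\epsilon_n\int_0^1(p_0+\tau)^{\beta/(2\beta+1)},\qquad H_n^2(p_0)=\epsilon_n^2\int_0^1(p_0+\tau)^{-1/(2\beta+1)}. \tag{1.1}$$

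Theorem 2.1 shows that, for every $\beta>0$, the posterior converges at rate $R_n(p_0)$ in $L_1$ and at rate $H_n(p_0)$ in Hellinger distance, with constants depending only on $\beta$. Theorem 2.7 shows that no estimator improves either rate on a neighbourhood of any $p_0$. Theorem 2.8 shows that a change of prior is necessary: with Dirichlet weights, the exponent $\beta/(2\beta+2)$ is sharp even in $L_1$.

Several ingredients come from earlier work. The integrand of $R_n$ is the pointwise rate which Patschkowski and Rohde (2016) attain, up to logarithms and for $\beta\le2$, with a kernel estimator. The prior is a variant of the optional Pólya tree of Wong and Ma (2010). Its leaves use the coding of smooth functions which goes back to Kolmogorov and Tikhomirov (1959). Summability of the square roots of the prior probabilities is used as in Barron and Cover (1991) and Walker (2004). The new step is to prove a Hellinger bound at every node of a tree adapted to $p_0$, and to combine these bounds into an $L_1$ bound which can be much smaller than the global Hellinger error.

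Section 2 contains the prior and the rates, and Section 3 applies them to testing. The technical lemmas are proved in the Appendix.

## 2. Asymptotic properties of the posterior distributions

The observations $Y^n=(Y_1,\dots,Y_n)$ are independent, with density $p_0$ and law $P_0$. We write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $h^2\le2$ and $\|p-q\|_1\le2h(p,q)$. For $\beta>0$ let $d=\lceil\beta\rceil-1$ and

$$[v]_\beta=\sup_{y\ne y'}\frac{|v^{(d)}(y)-v^{(d)}(y')|}{|y-y'|^{\beta-d}} .$$

The class $\mathcal H(\beta,L)$ consists of all densities on $[0,1]$ with $[p]_\beta\le L$. We put $\gamma=1/(2\beta+1)$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $\beta$ and may change from line to line.

The halves of a dyadic interval $I$ are $I_-$ and $I_+$. For a density $p$, we denote by $p^I$ the conditional density on $I$, carried to $[0,1]$ by the increasing affine map.

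### 2.1. A tree prior on Type I mixtures

The prior divides $[0,1]$ into dyadic intervals and places a rescaled Type I mixture on each of them.

*Leaves.* A leaf label $\omega=(s,M,Q,k,z)$ consists of integers $1\le s\le M$, $Q\ge1$, $k\in\{2,4,8,\dots\}$ and a vector $z=(z_0,\dots,z_M)\in\mathbb Z^{M+1}$. On the cell $[i/M,(i+1)/M)$, let $\varphi_\omega$ be the polynomial of degree less than $s$ which equals $z_l/Q$ at $l/M$ for the $s$ consecutive indices $l$ starting at $\min(i,M-s+1)$.

Let $\tilde g_\omega$ be the polygon with knots $j/k$ which vanishes at $0$ and $1$, and whose value at each other knot is $\varphi_\omega(j/k)$ truncated to $[1/2,2]$. The density $g_\omega=\tilde g_\omega/\int\tilde g_\omega$ is a Type I mixture. Since $\frac12\min\{1,ky,k(1-y)\}\le\tilde g_\omega(y)\le2$, we have

$$g_\omega(y)\ge y(1-y)/2 . \tag{2.1}$$

Let $\nabla z_l=z_l-z_{l-1}$, with $z_l=0$ for $l<0$, and give the labels the probabilities

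$$\nu(\omega)\propto (Qk)^{-4}\prod_{l=0}^M\big(3+|\nabla^sz_l|\big)^{-4}.$$

The map $z\mapsto\nabla^sz$ is a bijection of $\mathbb Z^{M+1}$, and $\sum_{j\in\mathbb Z}(3+|j|)^{-2}\le7/9$. Hence $\nu$ is well defined and $S_\nu=\sum_\omega\sqrt{\nu(\omega)}<\infty$.

*Splits.* A split label is a pair of integers $1\le i<j$, with probability $\mu(i,j)\propto j^{-6}$. Again $S_\mu=\sum\sqrt{\mu(i,j)}<\infty$.

*The tree.* Put $\theta=(4S_\mu S_\nu)^{-2}$, and start from the interval $[0,1]$ with mass one. Each interval $I$ which is reached is treated independently, as follows.

- With probability $\theta$, draw $(i,j)$ from $\mu$ and split $I$. The half $I_-$ receives the fraction $U_I=i/j$ of its mass, and $I_+$ receives the rest.
- With probability $1-\theta$, draw $\omega$ from $\nu$, make $I$ a leaf, and set $p^I=g_\omega$.

As $\theta\le1/16$, the tree is finite almost surely. Let $\Pi$ be the law of the labelled tree $\xi$, and also of its density $p$. This density is continuous and piecewise linear with dyadic knots, so it is a Type I mixture.

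If $S_m$ is the sum of $\sqrt{\Pi(\xi)}$ over labelled trees of height at most $m$, then $S_0\le S_\nu$ and $S_{m+1}\le S_\nu+\sqrt\theta S_\mu S_m^2$. By induction,

$$\sum_\xi\sqrt{\Pi(\xi)}\le2S_\nu . \tag{2.2}$$

### 2.2. Rate of convergence

**Theorem 2.1.** *Let $\beta>0$, $L\ge1$, $n\ge L^{1/\beta}$ and $p_0\in\mathcal H(\beta,L)$. There is a constant $C$, depending only on $\beta$, such that for all $x\ge0$*

$$E_0\,\Pi\big(h^2(p,p_0)>CH_n^2(p_0)+16x/n\ \big|\ Y^n\big)\le2e^{-x}, \tag{2.3}$$

$$E_0\,\Pi\big(\|p-p_0\|_1>CR_n(p_0)+C\sigma_n\sqrt x\ \big|\ Y^n\big)\le2e^{-x}, \tag{2.4}$$

*where $\sigma_n=\min\{R_n(p_0),\,(\tau+\sqrt{L/n})\log^5(2+n)\}$.*

Integrating in $x$ and using convexity, we see that the posterior mean $\hat p$ satisfies

$$E_0\|\hat p-p_0\|_1\le CR_n(p_0),\qquad E_0h^2(\hat p,p_0)\le CH_n^2(p_0). \tag{2.5}$$

**Corollary 2.2.** *Fix $\beta>0$ and $L\ge1$. For $n$ large enough and all $p_0\in\mathcal H(\beta,L)$, each of the following events has expected posterior probability at most $\exp(-n^c)$:*

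(i) $\|p-p_0\|_1>C\epsilon_n$;

(ii) $h(p,p_0)>CL^{1/(2\beta+2)}n^{-\beta/(2\beta+2)}$;

(iii) $h(p,p_0)>C\big(1+\int p_0^{-1/(2\beta+1)}\big)^{1/2}\epsilon_n$.

*Proof.* Jensen's inequality gives $R_n(p_0)\le2\epsilon_n$, and clearly $H_n^2(p_0)\le\min\{\tau,\epsilon_n^2\int p_0^{-\gamma}\}$. Take $x=(\epsilon_n/\sigma_n)^2$, $x=n\tau$ and $x=n\epsilon_n^2$ respectively. Each of these exceeds a positive power of $n$. □

Part (i) needs no lower bound on $p_0$. The integral in (iii) is finite when $p_0(y)\ge a\{y(1-y)\}^b$ with $b<2\beta+1$. The case $b=1$ is the hypothesis of McVinish *et al.* (2005).

We now prepare the proof of Theorem 2.1. Note that $\tau\le1$. Put

$$f=p_0+\tau,\qquad r=\tau(f/\tau)^{\beta\gamma},\qquad \kappa=n\tau(\tau/f)^\gamma,\qquad m_I=n\tau|I| .$$

Let $F(I)$, $R(I)$ and $K(I)$ be the integrals of $f$, $r$ and $\kappa$ over $I$. Then $R([0,1])=R_n(p_0)$ and $K([0,1])=nH_n^2(p_0)$. Moreover,

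$$L|I|^\beta=\tau m_I^\beta,\qquad f\kappa=nr^2,\qquad r\ge\tau,\qquad n\tau^2/f\le\kappa\le n\tau . \tag{2.6}$$

Call $I$ *flat* if $\sup_If\le2\inf_If$. Starting from $[0,1]$, split every interval which is not flat. Since $f$ is continuous and positive, this gives a finite deterministic tree $\mathcal T$ with flat leaves.

Call a dyadic interval $J$ an *anchor* if $J=[0,1]$ or $\sup_Jf<2L|J|^\beta$. For $I\in\mathcal T$, let $J(I)$ be the smallest anchor strictly containing $I$, with $J([0,1])=[0,1]$. Put

$$\ell_I=\log(2+m_{J(I)}).$$

The prior pays a cost of order $\ell_I$ for the node $I$. The first lemma shows that these costs add up without the loss of a logarithm. Its proof is in Appendix 2.

**Lemma 2.3.**

(a) *For $I\in\mathcal T$, the quantities $\sup_If/\tau$, $nF(I)$ and $\#\{I'\in\mathcal T:I'\subset I\}$ are at most $e^{C\ell_I}$.*

(b) *For $I\in\mathcal T$, $\sum_{I'\in\mathcal T,\,I'\subset I}\ell_{I'}\le C\{K(I)+\ell_I^3\}$. Also $\ell_{[0,1]}^3\le CK([0,1])$.*

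(c) $\sum_{I\in\mathcal T}\sqrt{F(I)\ell_I^3/n}\le C\sigma_n$.

The next lemma is a prior mass bound for each conditional density. Its proof is in Appendix 3.

**Lemma 2.4.** *Let $I\in\mathcal T$ have $n_I=nP_0(I)>0$. There is a labelled tree $\xi$, with density $q$, such that*

$$\Pi(\xi)\ge e^{-W},\qquad \int(p_0^I)^{3/2}q^{-1/2}\le e^{W/n_I},\qquad\text{where } W=C\{K(I)+\ell_I^3\}.$$

It will be combined with the following form of the square-root argument, which allows a random sample size.

**Lemma 2.5.** *Let $\pi$ be a prior on a countable family of densities $(q_\xi)$, with $S=\sum\sqrt{\pi(\xi)}<\infty$. Let $N$ be binomial with mean $\bar n>0$, and let the data be $N$ independent observations from a density $v$. Suppose that $\pi(\xi^*)\ge e^{-W}$ and $\int v^{3/2}q_{\xi^*}^{-1/2}\le e^{W/\bar n}$ for some $\xi^*$. Then, for $x\ge0$,*

$$E\,\pi\big(\bar n\,h^2(q_\xi,v)>4W+4\log S+16x\ \big|\ \text{data}\big)\le2e^{-x}.$$

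*Proof.* Write the event as $B=\{h^2>\epsilon^2\}$. It is empty if $\bar n\le8x$. Otherwise, Chernoff's bound gives $P(N<\bar n/2)\le e^{-\bar n/8}\le e^{-x}$.

Condition on a value $N\ge\bar n/2$, and let $\mathcal L_\xi$ be the likelihood ratio of $q_\xi$ to $v$. The posterior probability of $B$ is at most one and at most $\sum_B\pi(\xi)\mathcal L_\xi/\{\pi(\xi^*)\mathcal L_{\xi^*}\}$. It is therefore at most the fourth root of this ratio. We have $E\mathcal L_\xi^{1/2}=(1-h^2(q_\xi,v)/2)^N$. By the Cauchy–Schwarz inequality, the expected posterior probability is at most

$$\Big(\sum_B\sqrt{\pi(\xi)}\,E\mathcal L_\xi^{1/2}\Big)^{1/2}\Big(e^{W/2}E\mathcal L_{\xi^*}^{-1/2}\Big)^{1/2}\le\exp\Big\{\frac{\log S}2+\frac W4-\frac N{\bar n}\Big(\frac{\bar n\epsilon^2}4-\frac W2\Big)\Big\}\le e^{-2x}.\qquad\square$$

The last lemma passes from the Hellinger scale $K$ to the $L_1$ scale $R$. Regions of low density make $K(I)$ large. However, by (2.1), a single leaf cannot follow $p_0$ into such regions, and so their contribution is absorbed by the error of the leaf.

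**Lemma 2.6.** *Let $P_0(I)>0$, let $g$ be a density, and put $\eta=h(g,p_0^I)$. Suppose that $nP_0(I)\eta^2\le C_1K(I)+X$, with $X\ge0$. If $I$ is flat, or if $g$ satisfies (2.1), then*

$$P_0(I)\,\eta\le C\big\{R(I)+\sqrt{F(I)X/n}\big\},$$

*where $C$ depends only on $\beta$ and $C_1$.*

*Proof.* If $I$ is flat, (2.6) gives $F(I)K(I)/n\le2R(I)^2$, and the claim follows from $P_0(I)\le F(I)$.

Now suppose that $g$ satisfies (2.1). Put $t=P_0(I)/|I|$, and define $b(y)=t\,g((y-\inf I)/|I|)$ on $I$. Then $P_0(I)\eta^2=\int_I(\sqrt b-\sqrt{p_0})^2$. Let $A=(1+\sqrt{2C_1})^2$. Where $b\ge Af$,

$$(\sqrt b-\sqrt{p_0})^2\ge2C_1f\ge2C_1\kappa/n .$$

Elsewhere $\kappa\le n\tau(A\tau/b)^\gamma$. Since $\gamma<1$, (2.1) gives $\int g^{-\gamma}\le C$. Hence

$$C_1K(I)\le\tfrac12nP_0(I)\eta^2+Cm_I(\tau/t)^\gamma .$$

Substitute this in the hypothesis, move the first term to the left, and multiply by $P_0(I)/n$. With $\rho=\tau(t/\tau)^{\beta\gamma}$, we obtain

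$$P_0(I)\eta\le C|I|\rho+\sqrt{2F(I)X/n}. \tag{2.7}$$

On the middle half of $I$ we have $b\ge t/12$. At each point there, either $p_0\ge t/24$ or $|b-p_0|\ge t/24$. In both cases $\rho\le Cr+24(\rho/t)|b-p_0|$. Integrate over the middle half, use $\int_I|b-p_0|\le2P_0(I)\eta$, and substitute in (2.7). This gives

$$P_0(I)\eta\le CR(I)+C_2(\rho/t)P_0(I)\eta+\sqrt{2F(I)X/n}.$$

If $C_2\rho/t\le1/2$, the claim follows. Otherwise $t\le C\tau$, because $\rho/t=(\tau/t)^{1-\beta\gamma}$. In that case $P_0(I)\eta\le\sqrt2\,t|I|\le CR(I)$. □

*Proof of Theorem 2.1.* Inequality (2.3) follows from (2.2) and Lemmas 2.3(b), 2.4 and 2.5, with $I=[0,1]$ and $N=n$.

For (2.4), let $\mathbb P$ be the joint law of the data and of a draw $\xi$ from the posterior. Let $T$ be the set of nodes of $\xi$. Intervals with $P_0(I)=0$ contribute nothing below and are omitted.

*Bounds at one node.* Fix $I\in\mathcal T$. Under the prior, given $I\in T$, the labelled subtree at $I$ has law $\Pi$ and is independent of the rest of $\xi$. It enters the likelihood only through the product of $p^I$ over the rescaled observations in $I$. Its posterior given $I\in T$ is therefore the posterior obtained from $\Pi$ and those observations alone. Their number is binomial with mean $n_I$ and, given this number, they are independent with density $p_0^I$. With $\eta_I=h(p^I,p_0^I)$, Lemmas 2.4 and 2.5 give

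$$\mathbb P\big(I\in T,\ n_I\eta_I^2>C_1K(I)+C_1\ell_I^3+16x\big)\le2e^{-x}. \tag{2.8}$$

In the same way, given that $I$ is split in $T$, the posterior of $U_I$ is that of a Bernoulli model with prior $\mu$ and true parameter $u_I=P_0(I_-)/P_0(I)$. Consider the label

$$i=\lfloor n_Iu_I\rfloor+1,\qquad j=i+\lfloor n_I(1-u_I)\rfloor+1\le n_I+2 .$$

Its prior probability is at least $e^{-C\ell_I}$, by Lemma 2.3(a). Both $u_I/(i/j)$ and $(1-u_I)/(1-i/j)$ are at most $j/n_I$. The integral in Lemma 2.5 is thus at most $(j/n_I)^{1/2}\le e^{1/n_I}$. Since $|U_I-u_I|$ is bounded by the Hellinger distance between the two Bernoulli laws,

$$\mathbb P\big(I\text{ is split in }T,\ n_I(U_I-u_I)^2>C\ell_I+16x\big)\le2e^{-x}. \tag{2.9}$$

Define

$$X_I=\max\Big\{\mathbf 1_{I\in T}\big(n_I\eta_I^2-C_1K(I)\big)_+,\ \mathbf 1_{I\text{ split in }T}\,n_I(U_I-u_I)^2\Big\}.$$

By (2.8), (2.9) and $\ell_I\ge\log2$, there is a constant $C_3$ such that

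$$\mathbb E\exp\{X_I/(C_3\ell_I^3)\}\le2 . \tag{2.10}$$

*Summing over the nodes.* Put $e(I)=P_0(I)\|p^I-p_0^I\|_1$. If $I$ is split in $T$, the triangle inequality gives

$$e(I)\le2P_0(I)|U_I-u_I|+e(I_-)+e(I_+).$$

Iterate this from the root through the tree $T\cap\mathcal T$. At each internal node of that tree, the first term is at most $2\sqrt{F(I)X_I/n}$. Each of its leaves is flat or is a leaf of $T$. At such a leaf $e(I)\le2P_0(I)\eta_I$, and Lemma 2.6 applies with $X=X_I$. The leaves partition $[0,1]$, so

$$\|p-p_0\|_1\le CR_n(p_0)+CV,\qquad V=\sum_{I\in\mathcal T}\sqrt{F(I)X_I/n}.$$

Let $a_I=\sqrt{C_3F(I)\ell_I^3/n}$ and $a=\sum_Ia_I$. Lemma 2.3(c) gives $a\le C\sigma_n$. The variable $V/a$ is a convex combination of the variables $\sqrt{X_I/(C_3\ell_I^3)}$. By (2.10) and the convexity of $u\mapsto e^{u^2}$, we have $\mathbb E\exp(V^2/a^2)\le2$. Markov's inequality now gives (2.4). □

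### 2.3. A local lower bound

Define the neighbourhood

$$\mathcal U_n(p_0)=\Big\{q\in\mathcal H(\beta,2L):\ \frac12\le\frac{q+\tau}{p_0+\tau}\le2\Big\}.$$

On this set the rates (1.1) vary only by constant factors. Thus, once $n\ge(2L)^{1/\beta}$, (2.5) bounds the maximal risks of the posterior mean over $\mathcal U_n(p_0)$ by $CR_n(p_0)$ and $CH_n^2(p_0)$. These bounds cannot be improved, even with knowledge of $p_0$, $\beta$ and $L$.

**Theorem 2.7.** *Under the assumptions of Theorem 2.1, every density estimator $\tilde p$ satisfies*

$$\sup_{q\in\mathcal U_n(p_0)}E_q\|\tilde p-q\|_1\ge cR_n(p_0),\qquad \sup_{q\in\mathcal U_n(p_0)}E_qh^2(\tilde p,q)\ge cH_n^2(p_0),$$

*where $c>0$ depends only on $\beta$.*

*Proof.* We use Assouad's method (see Tsybakov (2009)) with cells of varying length. Put $B_E=\sup_Ef/\tau\ge1$. Let $\mathcal E$ be the family of maximal dyadic intervals $E$ such that $m_E^{2\beta+1}\le2^{-(2\beta+1)/\beta}B_E$. It is a finite partition of $[0,1]$, and for $E\in\mathcal E$,

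$$2L|E|^\beta\le\tau B_E,\qquad cB_E\le m_E^{2\beta+1}\le B_E .$$

The lower bound on $m_E$ follows from maximality if $E\ne[0,1]$. If $E=[0,1]$, it follows from $m_E\ge1$ and from $B_E\le Cm_E^\beta$, a consequence of Lemma 5.1(a). Using Lemma 5.1(d), we get

$$K(E)\le Cm_EB_E^{-\gamma}\le C,\qquad R(E)\le\tau|E|B_E^{\beta\gamma}\le CL|E|^{\beta+1}. \tag{2.11}$$

By Lemma 5.1(b), $E$ contains an interval of length $c|E|$ on which $f\ge\tau B_E/2$. Fix a nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)$. Carry it to each half of that interval and multiply it by $aL|E|^\beta$, where $a>0$ is a small constant. This gives bumps $\psi_{E,0}$ and $\psi_{E,1}$, which have equal integrals and are bounded by $af$. For $\iota\in\{0,1\}^{\mathcal E}$, put

$$q_\iota=Z^{-1}\Big(p_0+\sum_{E\in\mathcal E}\psi_{E,\iota_E}\Big).$$

The normalizing constant $Z\in[1,1+2a]$ does not depend on $\iota$. The sum has Hölder seminorm at most $CaL$, so $q_\iota\in\mathcal U_n(p_0)$ for small $a$.

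Let $\iota$ and $\iota'$ differ only at $E$. Since $L^2|E|^{2\beta+1}=\tau m_E^{2\beta+1}/n$,

$$\|q_\iota-q_{\iota'}\|_1\ge caL|E|^{\beta+1},\qquad h^2(q_\iota,q_{\iota'})\ge c\int\frac{\psi_{E,0}^2}{f}\ge\frac{ca^2}n . \tag{2.12}$$

If $B_E\ge4$, then $p_0\ge\tau B_E/4$ on the supports of the bumps, and $h^2(q_\iota,q_{\iota'})\le\sum_i\int\psi_{E,i}^2/p_0\le Ca^2/n$. If $B_E<4$, then $h^2(q_\iota,q_{\iota'})\le\sum_i\int\psi_{E,i}\le am_E^{\beta+1}/n\le Ca/n$. For small $a$, the two laws of $Y^n$ are therefore within $1/2$ in total variation.

The restriction of $q_\iota$ to $E$ depends only on $\iota_E$. The losses of $\tilde p$ on $E$ against the two possible restrictions add up to at least their $L_1$ distance, or half their squared Hellinger distance, respectively. Average over $\iota$ and use (2.12). The two maximal risks are then at least $c\sum_EL|E|^{\beta+1}$ and $c\,\#\mathcal E/n$, and (2.11) completes the proof. □

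### 2.4. Type I mixtures with Dirichlet weights

Let $\Pi_0$ be a prior on Type I mixtures with $b_1e^{-c_1k}\le\pi(k)\le b_2e^{-c_2k}$, for positive constants $b_1,b_2,c_1,c_2$. Given $k$, let the weights be Dirichlet with parameters in $[A^{-1}k^{-A},A]$, for some $A\ge1$. In this subsection the constants may depend on $\Pi_0$.

**Theorem 2.8.** *For every $0<\beta\le2$, there are $L\ge1$ and a density $p_0\in\mathcal H(\beta,L)$ such that*

$$\limsup_{n\to\infty}E_0\,\Pi_0\big(\|p-p_0\|_1>n^{-\beta/(2\beta+2)}(\log n)^{-3/\beta}\ \big|\ Y^n\big)=1 .$$

*Proof.* We construct a density whose small oscillations near zero force $k$ to be large. The posterior is then too dispersed where the density is high.

For $s\ge0$ let $J_s=[2^{-s-1},2^{-s}]$ and $\delta_s=2^{-4^s}$. Define $p_0(0)=0$ and

$$p_0(y)=c_0\,\delta_s^\beta\sin^2(\pi y/\delta_s),\qquad y\in J_s,$$

where $c_0$ is a normalizing constant. The Hölder seminorm on each period is bounded uniformly in $s$, and the function and its derivative vanish at the ends of each period. Hence $[p_0]_\beta<\infty$.

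*An upper bound on $k$ and on $h$.* We use Theorem 2.1 of Ghosal (2001) in the following form. Let $\tilde\epsilon_n\le\bar\epsilon_n\to0$ and $n\tilde\epsilon_n^2\to\infty$. Suppose that

- the set where $\int p_0\log(p_0/p)$ and $\int p_0\log^2(p_0/p)$ are at most $\tilde\epsilon_n^2$ has prior mass at least $e^{-c_3n\tilde\epsilon_n^2}$;
- some set $\mathcal F_n$ has Hellinger $\bar\epsilon_n$-entropy $O(n\bar\epsilon_n^2)$, and its complement has prior mass at most $e^{-(c_3+4)n\tilde\epsilon_n^2}$.

Then, for large $C$, the posterior probability of $\{h(p,p_0)>C\bar\epsilon_n\}$ tends to zero in probability. The same holds for any event of prior mass at most $e^{-(c_3+4)n\tilde\epsilon_n^2}$. Indeed, by Jensen's and Chebyshev's inequalities, the integrated likelihood ratio exceeds $e^{-(c_3+2)n\tilde\epsilon_n^2}$ with probability tending to one.

Take $k=k_n=\lceil n^{1/(\beta+1)}\rceil$. Interpolate $p_0+k^{-\beta}$ linearly at the points $i/k$ and normalize. For large $n$, this gives a mixture with weights $w_i^0\ge k^{-\beta-1}/4$. Every mixture with $\max_i|w_i-w_i^0|\le k^{-\beta-1}/8$ satisfies $p\ge ck^{-\beta}$ and $|p-p_0|\le Ck^{-\beta}$. Both logarithmic integrals are then at most $\int(p-p_0)^2/p\le Ck^{-\beta}$.

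The volume of this set of weights, and the Dirichlet density on it, are both at least $e^{-Ck\log k}$. So the two conditions hold with $n\tilde\epsilon_n^2=k_n\log n$, $n\bar\epsilon_n^2=k_n\log^2n$ and $\mathcal F_n=\{k\le k_+\}$, where $k_+=Ck_n\log n$. Here the entropy is $O(k_+\log n)$, because $h^2\le\sum_i|w_i-w_i'|$ for fixed $k$. Thus the posterior concentrates on

$$k\le k_+,\qquad h^2(p,p_0)\le Cn^{-\beta/(\beta+1)}\log^2n . \tag{2.13}$$

*A lower bound on $k$.* Choose $n=n_s\to\infty$ with $\delta_s^\beta\asymp n^{-\beta/(\beta+1)}\log^3n$. Then $|J_s|\asymp(\log n)^{-1/2}$. Put

$$k_-=|J_s|/(2\delta_s)\asymp n^{1/(\beta+1)}(\log n)^{-3/\beta-1/2}.$$

A mixture with $k\le k_-$ is affine on at least half of the periods in $J_s$. On $[0,1]$, the function $\sin^2(\pi y)$ is at positive Hellinger distance from the nonnegative affine functions. By scaling, such a mixture has

$$h^2(p,p_0)\ge c|J_s|\delta_s^\beta\ge cn^{-\beta/(\beta+1)}(\log n)^{5/2}.$$

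In view of (2.13), the posterior concentrates on $k_-\le k\le k_+$ along $(n_s)$.

*Dispersion given $k$.* The density $p_0$ is bounded below on $[5/8,7/8]$. By Chernoff's bound and a union bound, with probability tending to one, every cell $[i/k,(i+1)/k]\subset[5/8,7/8]$ with $k\le k_+$ contains at least $cn/k$ observations.

On this event, condition on $k\in[k_-,k_+]$ and on the latent allocation of the observations to the components. The weights are then Dirichlet, with parameters increased by the allocation counts $N_i$. An observation can be allocated only to one of the two endpoints of its cell. Hence there is a set $G$ of at least $ck$ indices with $N_i\ge cn/k$.

For $i\in G$, the weight $w_i$ has a beta law whose parameters are at least $cn/k$ and $cn$, and have sum at most $2n$. This law is log-concave, with variance at least $c/(nk)$. A log-concave density is bounded by the inverse of its standard deviation (Lovász and Vempala (2007), Lemma 5.5). So the density of $w_i$ is at most $C\sqrt{nk}$.

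An affine function with end values $u$ and $u'$ on a cell has $L_1$ norm at least $(|u|+|u'|)/(4k)$ there. Therefore two mixtures satisfy $\|p_w-p_{w'}\|_1\ge\frac12\sum_i|w_i-w_i'|$.

Let $\rho$ be the radius in the theorem. If some $w^*$ has $\|p_{w^*}-p_0\|_1\le\rho$, fix one such vector. Any other such $w$ satisfies $\sum_i|w_i-w_i^*|\le4\rho$, and so $|w_i-w_i^*|\le8\rho/\#G$ for at least half of the indices in $G$. By Markov's inequality for the number of these indices, this has conditional probability at most

$$C\rho\sqrt{n/k}\le C\rho\sqrt{n/k_-}\le C(\log n)^{1/4-3/(2\beta)}\longrightarrow0 .\qquad\square$$

## 3. Application to goodness-of-fit testing

Let $\mathcal Q$ be a family of densities, and put $\operatorname{dist}(p,\mathcal Q)=\inf_{q\in\mathcal Q}\|p-q\|_1$. The distance approach of Robert and Rousseau (2004) and McVinish *et al.* (2005) uses the statistic

$$G_n=\int\operatorname{dist}(p,\mathcal Q)\,d\Pi(p\mid Y^n).$$

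**Corollary 3.1.** *Fix $\beta>0$ and $L\ge1$. There is $C_0$, depending only on $\beta$, such that for $n$ large enough, every $\mathcal Q$ and every $p_0\in\mathcal H(\beta,L)$,*

$$P_0^n\big(|G_n-\operatorname{dist}(p_0,\mathcal Q)|>C_0\epsilon_n\big)\le\exp(-n^c).$$

*Proof.* By the triangle inequality, the difference is at most $C\epsilon_n+2\Pi(\|p-p_0\|_1>C\epsilon_n\mid Y^n)$. Apply Corollary 2.2(i) and Markov's inequality, and decrease $c$. □

Suppose that $\mathcal Q\subset\mathcal H(\beta,L)$, and reject $\mathcal Q$ when $G_n>C_0\epsilon_n$. Against alternatives in $\mathcal H(\beta,L)$ at distance more than $2C_0\epsilon_n$, both error probabilities are at most $\exp(-n^c)$. The null and alternative densities may vanish anywhere. This covers the Beta$(3,3)$ and Beta$(3,5)$ densities simulated by McVinish *et al.* (2005), neither of which satisfies $p_0(y)\ge ay(1-y)$. We do not claim that $\epsilon_n$ is the optimal separation rate for testing.

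## 4. Discussion

Theorems 2.1 and 2.8 concern the same class of mixtures, so the difference between them is due to the prior. With Dirichlet weights, the region of lowest density sets one resolution for the whole interval. The tree prior chooses a resolution in each region separately. A lower bound of the form $ay(1-y)$ is still used, in Lemma 2.6, but it is now a property of the leaves of the prior and no longer an assumption on $p_0$.

The limit $\beta\le2$ disappears because the cost of a leaf is governed by the number $M$ of coded values. The number $k$ of triangles enters only through its logarithm, so the polygon can be made fine enough to follow a smoother function.

The prior was designed for its rates. It is discrete, its densities drop to zero at the ends of each leaf, and we have not studied posterior computation. We do not know whether Theorem 2.1 holds with continuous splitting fractions.

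## 5. Appendix

### 5.1. Appendix 1: Lemma 5.1

**Lemma 5.1.** *Let $v\ge0$ satisfy $[v]_\beta\le L$ on a compact interval $I$, and let $B=\sup_Iv>0$.*

(a) $B\le C\big(|I|^{-1}\int_Iv+L|I|^\beta\big)$.

(b) $|v(y)-v(y')|\le C(B+L|I|^\beta)(|y-y'|/|I|)^{\beta\wedge1}$ *for $y,y'\in I$.*

(c) *If $B\ge2L|I|^\beta$ and $\inf_Iv<B/2$, then $v$ takes each value at most $d$ times on $I$.*

(d) *If $B\ge2L|I|^\beta$, then $\int_Iv^{-\gamma}\le C|I|B^{-\gamma}$.*

*Proof.* By rescaling, take $I=[0,1]$. Let $P$ be the Taylor polynomial of $v$ of degree $d$ at $0$. The derivatives of $v-P$ of orders $0,\dots,d$ are bounded by $L$. The equivalence of norms on polynomials of degree at most $d$ gives (a), and also (b) when $d\ge1$. For $d=0$, (b) is immediate.

For (c), suppose that a value is taken $d+1$ times. By Rolle's theorem, each of $v',\dots,v^{(d)}$ has a zero. The oscillation of $v$ is then at most $L\le B/2$, which is a contradiction.

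For (d), if $d=0$ then $v\ge B/2$. Let $d\ge1$, and suppose that $\{v\le\lambda\}$ has measure $\rho>0$. This set contains $d+1$ points at mutual distances at least $\rho/(d+1)$. Taking divided differences at these points shows that each of $v,v',\dots,v^{(d)}$ has absolute value at most $C\lambda\rho^{-d}$ somewhere. Successive integration gives $B\le C\lambda\rho^{-d}+L$, and so $\rho\le C(\lambda/B)^{1/d}$. Since $1/d>\gamma$, (d) follows. □

### 5.2. Appendix 2: Proof of Lemma 2.3

Let $J$ be an anchor. On $J$ we have

$$\tau\le f\le C\tau m_J^\beta . \tag{5.1}$$

For $J=[0,1]$ this follows from Lemma 5.1(a), since $\int f\le2\le2L$. For the other anchors it follows from the definition and (2.6). In particular $m_J\ge c$ and $nF(J)\le Cm_J^{\beta+1}$.

On a non-flat interval $I\subset J$, the oscillation of $f$ exceeds $\tau$. Lemma 5.1(b) therefore gives

$$|I|\ge c\,m_J^{-(\beta\vee1)}|J| . \tag{5.2}$$

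These bounds, with $J=J(I)$, prove (a).

Next we show that

$$\#\{I\in\mathcal T:J(I)=J\}\le C\log^2(2+m_J). \tag{5.3}$$

Apart from $J$ and its two halves, any such $I$ has a non-flat parent contained in a half $J'$ of $J$, where $J'$ is neither flat nor an anchor. By Lemma 5.1(c), $f$ takes each value at most $d$ times on $J'$. Every non-flat interval has an interior point where $f=2^i\tau$ for some integer $i$. By (5.1), at most $C\log(2+m_J)$ integers $i$ are possible. Hence $J'$ contains at most $C\log(2+m_J)$ non-flat dyadic intervals of each length. By (5.2), at most $C\log(2+m_J)$ lengths occur. This proves (5.3).

*Proof of (b).* By (5.1), $K(J)\ge cm_J^{1-\beta\gamma}$. Since $1-\beta\gamma>1/2$ and $m_J\ge c$,

$$\log^3(2+m_J)\le CK(J)\,m_J^{-1/2}.$$

Anchors of the same length do not overlap, and the values of $m_J$ lie in a geometric progression bounded below. Hence

$$\sum_{\text{anchors }J\subset I}\log^3(2+m_J)\le CK(I).$$

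If $I'\subset I$, then either $J(I')\subset I$ or $J(I')=J(I)$. Together with (5.3), this gives both parts of (b).

*Proof of (c).* By (5.3), the sum is at most

$$C\sum_{\text{anchors }J}\log^{7/2}(2+m_J)\sqrt{F(J)/n}. \tag{5.4}$$

Fix $J$, and put $N=nF(J)$ and $B=\sup_Jf/\tau$. For a small constant $c$, the number $u=cN^{1/(\beta+1)}$ is at most $m_J$. Apply Lemma 5.1(a) to a subinterval of $J$ which has length $u/(n\tau)$ and contains a point where $f=\tau B$. This gives

$$B\le C(N/u+u^\beta)\le CN^{\beta/(\beta+1)}.$$

Since $r\ge fB^{-(\beta+1)\gamma}$ on $J$, it follows that $nR(J)\ge cN^{(\beta+1)\gamma}$. We also have $nR(J)\ge m_J$. Therefore

$$\sqrt{F(J)/n}=\frac{\sqrt N}n\le\frac Cn\{nR(J)\}^{(2\beta+1)/(2\beta+2)}\le CR(J)\,m_J^{-1/(2\beta+2)} .$$

Summing length by length, we see that (5.4) is at most $CR_n(p_0)$.

On the other hand, at most $n\tau/m$ anchors have $m_J=m$, and each of them has $\sqrt{F(J)/n}\le Cm^{(\beta+1)/2}/n$. Here $c\le m\le n\tau\le n$ and $\tau(n\tau)^{(\beta-1)/2}=\sqrt{L/n}$. So their contribution to (5.4) is at most

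$$C\tau m^{(\beta-1)/2}\log^{7/2}(2+n)\le C(\tau+\sqrt{L/n})\log^{7/2}(2+n).$$

There are at most $C\log(2+n)$ values of $m$, and (c) follows. □

### 5.3. Appendix 3: Proof of Lemma 2.4

For $a\ge0$ and $b>0$, define

$$D(a,b)=a^{3/2}b^{-1/2}-\tfrac32a+\tfrac12b=(\sqrt a-\sqrt b)^2\big(\sqrt{a/b}+\tfrac12\big).$$

This function is homogeneous of degree one. We need two further properties.

First, let $v$ be a density, let $\tilde q$ be integrable and positive almost everywhere, and put $q=\tilde q/\int\tilde q$. Then

$$1+\int D(v,q)=\int v^{3/2}q^{-1/2}\le\exp\int D(v,\tilde q). \tag{5.5}$$

Indeed, with $X=\int v^{3/2}\tilde q^{-1/2}$ and $Z=\int\tilde q$, the arithmetic–geometric mean inequality gives

$$X\sqrt Z\le\Big(\frac{2X+Z}3\Big)^{3/2}=\Big(1+\frac23\int D(v,\tilde q)\Big)^{3/2}.$$

Second, for $0\le a\le a'$ and $\lambda\ge1$,

$$D(a,\lambda b)\le C\big\{(\sqrt{a'}-\sqrt a)^2+D(a',b)+(\lambda-1)b\big\}. \tag{5.6}$$

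If $b\ge a'/4$, then $D(a,\lambda b)\le\frac52(\sqrt a-\sqrt{\lambda b})^2$, and (5.6) follows from the triangle inequality and $(\sqrt\lambda-1)^2\le\lambda-1$. If $b<a'/4$, then $D(a',b)\ge\frac{a'}4(\sqrt{a'/b}+\frac12)$, and so

$$D(a,\lambda b)\le a'^{\,3/2}b^{-1/2}+\lambda b/2\le4D(a',b)+(\lambda-1)b/2 .$$

*Approximation by one leaf.* Let $v$ be a density with $1/2\le v\le2$ and $[v]_\beta\le\Lambda$, and let $0<\delta\le1$. We claim that some label $\omega$ satisfies

$$\int D(v,g_\omega)\le C\delta^2,\qquad -\log\nu(\omega)\le C\big\{(\Lambda/\delta)^{1/\beta}+\log(2/\delta)\big\}. \tag{5.7}$$

Take $s=d+1$, $M=s+\lceil(\Lambda/\delta)^{1/\beta}\rceil$ and $Q=\lceil1/\delta\rceil$. Let $z_l$ be an integer nearest to $Qv(l/M)$. Let $k$ be the least power of two which is at least $2\{(1+\Lambda)/\delta\}^{2+1/\beta}$.

For $l\ge s$ we have $|\nabla^sz_l|\le2^{s-1}+Q\Lambda M^{-\beta}\le C$. For $l<s$ we have $|\nabla^sz_l|\le CQ$. Thus $-\log\nu(\omega)\le C(M+\log Q+\log k)$, which gives the second bound in (5.7).

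The interpolation defining $\varphi_\omega$ reproduces polynomials of degree $d$, and its Lagrange basis is bounded by $C$ on the cell where it is used. Hence $|\varphi_\omega-v|\le C(\Lambda M^{-\beta}+1/Q)\le C\delta$. Truncation to $[1/2,2]$ does not increase this error. By Lemma 5.1(b), $v$ varies by at most $C\delta$ over a distance $1/k$.

It follows that $|\tilde g_\omega-v|\le C\delta$, and so $D(v,\tilde g_\omega)\le C\delta^2$, on $[1/k,1-1/k]$. On $[0,1/k]$ we have $D(v,\tilde g_\omega)\le C(ky)^{-1/2}$, whose integral is at most $C/k\le C\delta^2$. The same holds at the other end. Now (5.5) gives the first bound in (5.7).

*Construction of the tree.* The shape of $\xi$ is the part of $\mathcal T$ inside $I$, rescaled to $[0,1]$. For each leaf $E$ of this part, put $t_E=F(E)/|E|\ge\tau$. Since $E$ is flat, the density $v_E(y)=f(\inf E+|E|y)/t_E$ takes values in $[1/2,2]$. Its seminorm is at most $\Lambda_E=\tau m_E^\beta/t_E$. With $\delta_E=(\tau/t_E)^{(\beta+1)\gamma}$, we have

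$$nF(E)\delta_E^2=(\Lambda_E/\delta_E)^{1/\beta}=m_E(\tau/t_E)^\gamma\le2K(E),\qquad \log(2/\delta_E)\le C\ell_E, \tag{5.8}$$

where the last bound uses Lemma 2.3(a). Give $E$ the label $\omega_E$ provided by (5.7) for $v_E$, $\Lambda_E$ and $\delta_E$.

Put $Z_E=\lceil nF(E)\rceil$. For any node $I'$, let $Z_{I'}$ be the sum of $Z_E$ over the leaves in $I'$. Give an internal node $I'$ the split label $(Z_{I'_-},Z_{I'})$. By Lemma 2.3(a), $Z_{I'}\le e^{C\ell_{I'}}$. Then (5.7), (5.8) and Lemma 2.3(b) give

$$-\log\Pi(\xi)\le C\sum_EK(E)+C\sum_{I'\in\mathcal T,\,I'\subset I}\ell_{I'}\le C\{K(I)+\ell_I^3\}.$$

The splitting fractions telescope, so the leaf $E$ receives mass $Z_E/Z_I$. Viewed on $I$, the density of $\xi$ is therefore proportional to the function $\tilde q$ which equals $\lambda_Eb_E$ on $E$, where

$$b_E(y)=t_E\,g_{\omega_E}\big((y-\inf E)/|E|\big),\qquad \lambda_E=\frac{Z_E}{nF(E)}\ge1 .$$

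Apply (5.6) with $a=p_0$ and $a'=f$. By (2.6), (5.7) and (5.8), the three terms satisfy

$$\int_E(\sqrt f-\sqrt{p_0})^2\le\int_E\frac{\tau^2}f\le\frac{K(E)}n,\qquad \int_ED(f,b_E)\le CF(E)\delta_E^2\le\frac{CK(E)}n,\qquad \int_E(\lambda_E-1)b_E\le\frac1n .$$

Summing over $E$, and using $\ell_E\ge\log 2$ and Lemma 2.3(b), we obtain

$$n\int_ID(p_0,\tilde q)\le C\{K(I)+\ell_I^3\}.$$

Divide both arguments of $D$ by $P_0(I)$, rescale $I$ to $[0,1]$, and apply (5.5). This gives the second inequality of the lemma. □
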